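# The Denominators of Near-Optimal Fractional Feedback Sets in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fractional a good fractional feedback vertex set of a directed graph has to be. Let $\tau^*$ be the weight of an optimal fractional solution, and let $\tau_r$ be the minimum weight of a multiset of vertices that meets every directed cycle $r$ times. Then $\tau_r/r$ is the best weight attainable with denominator $r$. Direct rounding comes close to $\tau^*$ once $r$ is much larger than the number of vertices, $n$. We give a polynomial-time rounding algorithm which shows that $\tau_r\le (r+O(n^{2/3}\log^{1/3}n))\,\tau^*$. As a consequence, when all weights are at least 1, some $(1+\varepsilon)$-optimal fractional solution has only $\tilde O((\tau^*/\varepsilon)^3)$ nonzero values, regardless of $n$. We also prove that polynomial denominators are necessary. For $r=o(\sqrt n)$ the ratio $\tau_r/(r\tau^*)$ can be $2-o(1)$. For fixed $\varepsilon>0$ and $r\le n^{1/3-\varepsilon}$ it can be $\Omega(\log n/\log\log n)$, which is within a factor of $O((\log\log n)^2)$ of Seymour's upper bound for integral solutions. For multi-cuts in circular networks with $k$ source-sink pairs and an unrestricted number of vertices, the ratio can be $\Omega(\log k/\log\log k)$ for every $r$.

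## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and nonnegative vertex weights. A *feedback vertex set* (FVS) is a set of vertices that meets every directed cycle. A *fractional* FVS assigns nonnegative lengths to the vertices so that every cycle has length at least 1. Between the two lie the fractional solutions whose values are multiples of $1/r$. After scaling, these are the *$r$-fold covers*: multisets of vertices that meet every cycle at least $r$ times. We write $\tau^*$ for the minimum weight of a fractional FVS and $\tau_r$ for the minimum weight of an $r$-fold cover. We call $\tau_r/(r\tau^*)$ the *$r$-fold gap*.

Such covers appear twice in the approximation algorithms of Even, Naor, Schieber and Sudan [7]. Their combinatorial algorithm for the fractional problem builds an $r$-fold cover, one vertex at a time, with $r=O(\varepsilon^{-2}n\log n)$. Their rounding algorithm begins by moving to multiples of $1/2n$, so that each vertex can be replaced by a chain of vertices of equal length. In both places the denominator is about $n$, because a cycle may collect a rounding error at each of its vertices. This paper asks whether so large a denominator is needed. For instance, could a polylogarithmic denominator already bring the gap down to a constant?

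The two ends of the range have been studied. For $r=1$, Seymour [11] bounded the gap by $O(\log n\log\log n)$ in unweighted graphs, and [7] extended the bound to weighted graphs. A construction in [11] shows that the gap can be $\Omega(\log n)$. At the other end, rounding down a scaled optimal solution gives $\tau_r\le(r+n)\tau^*$.

The closest work that we know in between concerns *exact* optima. Chekuri and Madan [2] show that for two-terminal directed multiway cut, no fixed $r$ guarantees an optimal solution with denominator $r$. Hirai and Koichi [9] prove unbounded fractionality for broad classes of directed multiflow problems and their duals. We know of no earlier bound on the denominator or the support of a *near*-optimal fractional FVS that improves on direct rounding.

We show that the right denominator is a power of $n$, with exponent strictly between 0 and 1. For the upper bound, we lower all non-integral lengths together until a shortest cycle contains many of them. We then round a neighborhood of part of this cycle at once. Another cycle cannot travel backwards along that part without becoming long, and so it loses little. The procedure combines standard tools: random threshold rounding, volume doubling as in sphere growing [8], and iterated rounding in the spirit of Beck and Fiala [1].

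For the lower bound, we build an acyclic three-dimensional gadget in which $K$ classes of commodities share one fractional solution but cannot share a solution with a small denominator. The gadget is a relative of the grid of Saks, Samorodnitsky and Zosin [10], which uses one dimension per commodity. We keep the dimension fixed by using vectors in convex position, a device familiar from distance preservers [4]. For $r=1$, acyclic multi-cut instances with large gaps are known from Chuzhoy and Khanna [3]. Here the gap must survive for large $r$, with a number of commodities that does not grow with $r$. This is what allows us to close the paths into cycles along a graph of high girth.

Our results are the following.

1. A deterministic polynomial-time algorithm that finds an $r$-fold cover of weight $(r+O(n^{2/3}\log^{1/3}n))\tau^*$ (§3).
2. For weights at least 1, a $(1+\varepsilon)$-optimal fractional FVS with denominator $\tilde O(\tau^{*2}/\varepsilon^3)$ and support of size $\tilde O(\tau^{*3}/\varepsilon^3)$ (§3.4).
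3. Unweighted graphs with $r$-fold gap $2-o(1)$ for $r=o(\sqrt n)$, and with gap $\Omega(\varepsilon\log n/\log\log n)$ for $r\le n^{1/3-\varepsilon}$ (§4, §5).
4. Unweighted graphs in which every solution within a prescribed constant factor of $\tau^*$ has support $\Omega(\tau^{*3/2})$. For a factor below 2, the bound is $\Omega(\tau^{*2})$ (§5).
5. For every $r$, circular networks with at most $k$ source-sink pairs and $r$-fold gap $\Omega(\log k/\log\log k)$ (§5).

We do not determine the exact exponent. For near-optimal solutions it lies between $1/2$ and $2/3$, and for constant-factor solutions between $1/3$ and $2/3$. The upper bounds require that all cycles be covered. We do not prove them for the subset problems of [7].

## 2 The problems and reductions among them

For a length function $x\ge0$, let $x(P)$ be the length of a walk $P$, and let $\mathrm{girth}(x)$ be the minimum length of a directed cycle. Every nontrivial closed walk has length at least $\mathrm{girth}(x)$. Given weights $w\ge 0$, the weight of $x$ is $w\cdot x$. Thus
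$$\tau^*=\min\{w\cdot x:\mathrm{girth}(x)\ge1\},\qquad \tau_r=\min\{w\cdot y: y \text{ integral},\ \mathrm{girth}(y)\ge r\}.$$
Clearly $r\tau^*\le\tau_r\le r\tau_1$, so the $r$-fold gap never exceeds the integral gap. Logarithms are to base 2.

We use three simple reductions.

*Splitting.* Replace each vertex $v$ by an edge $v^-\to v^+$ that carries its length and weight. Replace each edge $u\to v$ by an edge $u^+\to v^-$ of length 0. This moves the problem from vertices to edges.

*Twins.* Replace a vertex of positive integer weight $b$ by $b$ copies of unit weight, all with the same neighbors. This does not increase $\tau^*$, since a length can be repeated on all copies. It does not decrease $\tau_r$, since we may give the original vertex the least length of its copies.

*Circular networks.* A network with source-sink pairs $(s_i,t_i)$ is *circular* [7] if it has an infinite-capacity edge $t_i\to s_i$ for each $i$, and no other edge leaves $t_i$ or enters $s_i$. An $r$-fold multi-cut is an integral length function under which every $s_i$–$t_i$ path has length at least $r$.

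Suppose that $X=\{v_1,\dots,v_k\}$ meets all cycles of $G$. Split every vertex, treat weights as capacities, and give the edges $u^+\to v^-$ infinite capacity. Replace $v_i^-\to v_i^+$ by a path $v_i^-\to t_i\to s_i\to v_i^+$ with capacities $w(v_i),\infty,\infty$. The $s_i$–$t_i$ paths correspond to the cycles through $v_i$. We obtain a circular network with $k$ pairs and the same values of $\tau^*$ and $\tau_r$.

## 3 Rounding lengths to integers

Put $\Delta(m)=c_0\,m^{2/3}\log^{1/3}(2m)$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $x\ge0$ be a length function on the vertices, or on the edges, of a weighted directed graph, with at most $m$ non-integral values. There is an integral $y$ with $\lfloor x\rfloor\le y\le\lceil x\rceil$ such that*
$$w\cdot y\le w\cdot x\qquad\text{and}\qquad \mathrm{girth}(y)\ge \mathrm{girth}(x)-\Delta(m).$$
*For rational input, $y$ can be found in deterministic polynomial time.*

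Applying the theorem to $r+\lceil\Delta(n)\rceil$ times an optimal fractional FVS gives the following.

**Corollary 2.** *For every weighted directed graph and every $r\ge1$, we have $\tau_r\le(r+O(n^{2/3}\log^{1/3}n))\,\tau^*$. An $r$-fold cover within this bound can be found in polynomial time.*

### 3.1 Preparing the graph

By splitting, we may assume that the lengths are on the edges. Our procedure never changes an integral length. We round down the edges that lie on no cycle and treat each strongly connected component separately. We may therefore assume that the graph is strongly connected.

Next we round every length down to a multiple of $1/m$, which lowers the girth by at most 1. From now on all lengths are multiples of $1/m$. An edge is *fractional* if its current length is not an integer, and $F$ denotes the set of fractional edges. Distances are taken with respect to the current lengths.

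### 3.2 Rounding near a shortest path

For vertices $a,b$, the *slack* of an edge $e=(u,v)$ is
$$s(e)=\mathrm{dist}(a,u)+x(e)+\mathrm{dist}(v,b)-\mathrm{dist}(a,b)\ge0 .$$

**Lemma 3.** *Given $a,b$ and an integer $\sigma\ge0$, we can find lengths $x'$, again multiples of $1/m$, with $w\cdot x'\le w\cdot x$ and the following properties.*

*(i) $\lfloor x\rfloor\le x'\le\lceil x\rceil$. If $s(e)\le\sigma$ then $x'(e)$ is an integer, and if $s(e)\ge\sigma+1$ then $x'(e)=x(e)$.*

*(ii) If each of $z,z'$ is an endpoint of an edge of slack at most $\sigma+1$, then every walk from $z$ to $z'$ has $x'$-length at least $\mathrm{dist}(a,z')-\mathrm{dist}(a,z)-1$. Here distances refer to $x$.*

*Proof.* For $\theta\in\{0,1/m,\dots,(m-1)/m\}$ define
$$\phi(\alpha,\beta)=\min\{\lfloor\alpha+\theta\rfloor,\ \beta+\theta+\sigma\}.$$
This function is nondecreasing in both arguments, and $\phi(\alpha+1,\beta+1)=\phi(\alpha,\beta)+1$. For $e=(u,v)$ let $\alpha=\mathrm{dist}(a,u)$ and $\beta=\alpha-s(e)$, and put
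$$x'(e)=\phi(\alpha+x(e),\beta+x(e))-\phi(\alpha,\beta).$$
The two properties of $\phi$ give $\lfloor x\rfloor\le x'\le\lceil x\rceil$. If $s(e)\le\sigma$, both minima are attained by their first terms. If $s(e)\ge\sigma+1$, both are attained by their second terms. This proves (i).

The quantity $\phi(\alpha+t,\beta+t)-(t+\theta)$ is a function of $t+\theta$ with period 1. Hence the average of $x'(e)$ over $\theta$ is $x(e)$, and some $\theta$ gives $w\cdot x'\le w\cdot x$.

For (ii), let $\Phi(z)=\phi(\mathrm{dist}(a,z),\ \mathrm{dist}(a,b)-\mathrm{dist}(z,b))$. For an edge $e=(u,v)$, the triangle inequality and monotonicity give
$$\Phi(v)\le\phi(\alpha+x(e),\beta+x(e)),\qquad \Phi(u)\ge\phi(\alpha,\beta).$$
So $x'(e)\ge\Phi(v)-\Phi(u)$. An endpoint $z$ of an edge of slack at most $\sigma+1$ satisfies
$$\mathrm{dist}(a,z)+\mathrm{dist}(z,b)\le\mathrm{dist}(a,b)+\sigma+1,$$
and therefore $\mathrm{dist}(a,z)+\theta-1\le\Phi(z)\le\mathrm{dist}(a,z)+\theta$. Summing along the walk proves (ii). ∎

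A single application of Lemma 3 may shorten a cycle that crosses the rounded region by almost 1 for each edge rounded. The next lemma rounds many regions along one cycle and pays this price for only two of them.

**Lemma 4.** *Let $N\ge|F|$ and $D\ge1$ be integers, and let $\lambda=1+\lfloor\log N\rfloor$. Suppose that $g=\mathrm{girth}(x)\ge8\lambda$ and that a given shortest cycle has at least $4\lambda D^2$ fractional edges. Then we can find an integer $A\ge D$ and lengths $x'$, multiples of $1/m$, such that:*

*(i) $\lfloor x\rfloor\le x'\le\lceil x\rceil$ and $w\cdot x'\le w\cdot x$;*

*(ii) at most $2A$ edges change, and at least $A$ fractional edges become integral;*

*(iii) $\mathrm{girth}(x')\ge g-10A/D$.*

*Proof.* Cut the cycle into four paths with at least $\lambda D^2$ fractional edges each, and let $P$ be the shortest of them. Then $x(P)\le g/4$. Also $P$ is a shortest path, since otherwise some closed walk would be shorter than $g$. Cut $P$ into $\lambda D$ consecutive *blocks* with at least $D$ fractional edges each. Block $i$ runs from $a_i$ to $b_i$.

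*Choosing the regions.* Let $F_i(\sigma)$ be the set of fractional edges of slack at most $\sigma$ with respect to $a_i,b_i$. Thus $|F_i(0)|\ge D$. Let $\sigma_i\ge0$ be the least integer with $|F_i(\sigma_i+1)|\le2|F_i(\sigma_i)|$. Put $A_i=|F_i(\sigma_i)|$ and $R_i=F_i(\sigma_i+1)$. By minimality, $2^{\sigma_i}D\le A_i\le N$. Hence
$$|R_i|\le 2A_i,\qquad \sigma_i+1\le\lambda,\qquad \sigma_i+1\le A_i/D. \tag{1}$$
There are only $\lambda$ possible values of $\lfloor\log A_i\rfloor$, so some set $I$ of at least $D$ blocks shares one value. Put $A=\sum_{i\in I}A_i$. Then $A_i\le2A/D$ for $i\in I$, and so
$$|R_i|\le4A/D\qquad(i\in I). \tag{2}$$

*There is no short way back.* Let $i<j$, $e\in R_j$ and $e'\in R_i$. Suppose that a walk of length $t$ leads from the head of $e$ to the tail of $e'$. Go from $a_j$ through $e$, along this walk, through $e'$ to $b_i$, and along $P$ to $a_j$. By (1) and the definition of slack, this gives a closed walk of length at most $x(P)+2\lambda+t\le g/2+t$. Hence
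$$t\ge g/2. \tag{3}$$
Similarly, an edge in $R_i\cap R_j$ would lie on a closed walk of length at most $g/2$. So the sets $R_i$ are disjoint.

For each $i\in I$, apply Lemma 3 to the same lengths $x$, with $a_i,b_i,\sigma_i$. This changes only edges of $R_i$. Let $x'$ combine all these changes. Then (i) and (ii) hold.

*Bounding the girth.* Let $C$ be a cycle. Give an edge of $C$ the label $i$ if it belongs to $R_i$ with $i\in I$. Read the labels in cyclic order, and call a step to a smaller label a *descent*.

If there is no descent, at most one label occurs, and (2) gives $x'(C)\ge g-4A/D$. If there are two or more descents, then by (3) the unchanged parts of $C$ already have length at least $g$.

Suppose that there is exactly one descent. Starting just after it, the labels are nondecreasing. Let $i$ be the first label and $j>i$ the last. Let $u$ be the head of the last edge labeled $i$, and let $v$ be the tail of the first edge labeled $j$. Let $S$ be the part of $C$ from $u$ to $v$.

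Write $\pi(z)$ for the distance from the start of $P$ to $z$. If $z$ is an endpoint of an edge of $R_l$, then
$$\mathrm{dist}(a_l,z)+\mathrm{dist}(z,b_l)\le\pi(b_l)-\pi(a_l)+\sigma_l+1.$$
The triangle inequality gives $\mathrm{dist}(a_l,z)\ge\pi(z)-\pi(a_l)$ and $\mathrm{dist}(z,b_l)\ge\pi(b_l)-\pi(z)$. Hence
$$\text{each of these two lower bounds is tight up to } \sigma_l+1. \tag{4}$$

Consider a label $l$ that occurs on $S$. The stretch from its first edge to its last edge contains no other label. By Lemma 3(ii) and (4), the $x'$-length of this stretch is at least the increase of $\pi$ along it, minus $\sigma_l+2$. Every other edge of $S$ is unchanged, so its length is at least the increase of $\pi$ along it. Therefore
$$x'(S)\ge\pi(v)-\pi(u)-\sum_{l\in I,\ i<l<j}(\sigma_l+2).$$
On the other hand, going from $u$ to $b_i$, along $P$ to $a_j$, and then to $v$ shows by (4) that
$$\mathrm{dist}(u,v)\le\pi(v)-\pi(u)+(\sigma_i+1)+(\sigma_j+1).$$
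The rest of $C$ is a nontrivial walk from $v$ to $u$, so its $x$-length is at least $g-\mathrm{dist}(u,v)$. It carries only the labels $i$ and $j$, so by (2) it loses at most $8A/D$. Adding up and using (1),
$$x'(C)\ge g-8A/D-\sum_{l\in I}(\sigma_l+2)\ge g-10A/D .\qquad∎$$

### 3.3 The algorithm

The algorithm is shown in Figure 1. Each pass through the outer loop is a *phase*.

```
round(G, w, x)
  while F is nonempty
    N ← |F|;  λ ← 1 + ⌊log N⌋;  D ← ⌈(N/λ)^(1/3)⌉;  M ← 4λD²
    while |F| > N/2
      (a) subtract 1/m from the length of every fractional edge
      (b) if girth(x) < 8λ then return ⌊x⌋
      (c) find a shortest cycle C;
          if C has at least M fractional edges then apply Lemma 4
  return x
```
**Fig. 1.** The rounding algorithm.

*Proof of Theorem 1.* No step increases the weight or moves a length outside the range between its original floor and ceiling. An integral edge stays integral.

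Fix a phase. The values $A$ from its applications of Lemma 4 sum to at most $N$. Consider the sum of the fractional parts of all lengths. It starts below $N$, and Lemma 4 raises it by at most $2N$ in total. Each execution of (a) lowers it by more than $N/2m$. So the phase has at most $6m$ iterations. Since there are $O(\log 2m)$ phases, the running time is polynomial.

Now consider the loss of girth in an iteration that reaches (c). Step (a) lowers the girth by at most the amount by which it shortens $C$.

- Suppose that $C$ has fewer than $M$ fractional edges in (c). Then the loss is at most $(M+j)/m$, where $j$ is the number of edges that became integral in (a).
- Otherwise, (a) loses at most $|F|/m\le1$ and Lemma 4 loses at most $10A/D$. Together they lose at most $11A/D$.

The values $j$ sum to at most $N\le m$. Hence the phase loses at most
$$6M+1+11N/D=O(N^{2/3}\lambda^{1/3}).$$
An iteration that returns in (b) loses at most $1+8\lambda$, and this happens at most once. Since $N$ at least halves from one phase to the next, the total loss is at most $\Delta(m)$. ∎

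### 3.4 Bounds that do not depend on $n$

The loss in Theorem 1 depends only on the number of non-integral values. Repeated rounding therefore removes the dependence on $n$.

**Theorem 5.** *Suppose that $G$ has a cycle and all weights are at least 1, and let $0<\varepsilon\le1$. There is a fractional FVS of weight at most $(1+\varepsilon)\tau^*$ with denominator $O(\tau^{*2}\varepsilon^{-3}\log(2\tau^*/\varepsilon))$ and with $O(\tau^{*3}\varepsilon^{-3}\log(2\tau^*/\varepsilon))$ nonzero values.*

*Proof.* Note that $\tau^*\ge1$. Let $m_0=\lceil c_1(\tau^*/\varepsilon)^3\log(2\tau^*/\varepsilon)\rceil$, and for $t\ge0$ put
$$m_t=2^tm_0,\qquad r_t=\lfloor m_t/8\tau^*\rfloor,\qquad \eta_t=\Delta(m_t)/r_t .$$
Then $\sum_t\eta_t=O(\tau^*(\log m_0/m_0)^{1/3})$. This is at most $\varepsilon/2$ if the constant $c_1$ is large enough, and so $\prod_t(1+\eta_t)\le1+\varepsilon$.

Let $x$ be a fractional FVS of weight at most $2\tau^*$ with at most $m_t$ nonzero values. Apply Theorem 1 to $(1+\eta_t)r_t\,x$ to obtain an $r_t$-fold cover $y$. Then $y/r_t$ is a fractional FVS of weight at most $(1+\eta_t)\,w\cdot x$. Its support has size at most $w\cdot y\le4r_t\tau^*\le m_t/2$.

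Start from an optimal solution and an index $t$ with $m_t\ge n$, and repeat this step down to $t=0$. The weight never exceeds $(1+\varepsilon)\tau^*$. The last solution has denominator $r_0$ and at most $m_0/2$ nonzero values. ∎

## 4 Graphs that need large denominators

**Theorem 6.** *Let $0<\delta\le1/4$ and $r\ge1$. Let either $d=1$ and $K=2$, or $d=2$ and $K\ge2$. There are a number $Z=(K/\delta)^{O(K/\delta)}$, independent of $r$, and two directed graphs satisfying*
$$\tau_r\ge(1-3\delta)K\,r\,\tau^*>0 .$$
*The first is unweighted, has at most $Zr^{d+1}$ vertices, and has $Z r^d\ge\tau^*$ and $\tau_r\ge r^{d+1}$. The second is weighted, and a set of at most $Z$ vertices meets all its cycles.*

### 4.1 Overview

The gadget is a box in $\mathbb Z^{d+1}$, sliced into slabs in $K$ different directions. Every path across a slab is long, so a small uniform length serves all $K$ slicings at once.

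An integral length function, in contrast, must contain a *wall* in a slab for each unit of distance across it. Paths can move sideways freely, which forces each wall to be nearly parallel to its slab. Walls of different slicings then meet only in sets of lower dimension. As long as $r$ is small compared with the side of the box, each slicing must pay for its own walls.

Finally, we join the slabs of many gadgets into cycles. A graph of high girth ensures that this creates no short cycles.

### 4.2 The gadget

For each *class* $a\in\{1,\dots,K\}$ we fix a vector $\xi_a\in\mathbb Z^d$ and a set $U_a$ of *free directions*.

- For $d=2$, let $\xi_a=(a,-a^2)$ and $U_a=\{(2a,1),(2a+1,1)\}$.
- For $d=1$, let $\xi_1=-2$, $\xi_2=2$, $U_1=\{-1\}$ and $U_2=\{1\}$.

In both cases the first coordinates of the $\xi_a$ are distinct integers, and
$$\langle\xi_b-\xi_a,u\rangle\le0\qquad\text{for all } b \text{ and all } u\in U_a. \tag{5}$$
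Indeed, for $d=2$ the left side is $-(b-a)^2$ or $-(b-a)(b-a-1)$.

The parameters are
$$\Lambda=\lceil150K/\delta\rceil,\quad J=\lceil2K^2\Lambda/\delta\rceil,\quad \kappa=KJ,\quad L=\lceil\kappa r/\delta\rceil,\quad B=\Lambda L,\quad H=JL+2K^2B.$$
Thus $H\le(1+\delta)JL$. Also, $\Lambda$, $J$ and $\kappa$ are $(K/\delta)^{O(1)}$ and do not depend on $r$.

Let $Q=\{1,\dots,B\}^d$. The vertices of the gadget are the pairs $z=(h,p)$ with $h\in\{0,\dots,H-1\}$ and $p\in Q$. Put $f_a(z)=h+\langle\xi_a,p\rangle$. Define the *clock* of $z$ to be $p_2$ if $d=2$, and $-h$ if $d=1$. There is an edge $z\to z'$ whenever the clock of $z'$ is larger than that of $z$ and
$$f_a(z')\le f_a(z)+1\quad\text{for all }a .$$
Because of the clock, the gadget is acyclic.

Each class $a$ has $J$ disjoint *slabs*, indexed by $i=0,\dots,J-1$. For $0\le\ell<L$, *level* $\ell$ of slab $i$ consists of the vertices with $f_a(z)=K^2B+iL+\ell$. Since $|\langle\xi_a,p\rangle|\le K^2B$, each level has exactly one vertex above each $p\in Q$. When the slab is understood, we denote this vertex by $[\ell,p]$. There are $\kappa$ slabs in all.

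A *crossing* of a slab is a path in the gadget from its level 0 to its level $L-1$. Every crossing has at least $L$ vertices.

Consider a slab of class $a$, and let $u$ be a nonempty sum of vectors of $U_a$, with repetitions allowed. Then
$$[\ell,p]\to[\ell+1,p+u] \tag{6}$$
is an edge whenever both vertices exist. To see this, note that $f_b$ changes by $1+\langle\xi_b-\xi_a,u\rangle$, which is at most 1 by (5). For $d=2$ the clock increases because $u_2>0$. For $d=1$ it increases because $h$ changes by $1-\langle\xi_a,u\rangle\le-1$.

### 4.3 Counting walls

**Lemma 7.** *Let $y\ge0$ be an integral length function on the vertices of the gadget. For a slab $S$, let $\rho(S)$ be the smaller of $r$ and the least $y$-length of a crossing of $S$. Then*
$$\sum_z y(z)\ge(1-\delta)B^d\sum_S\rho(S).$$

*Proof.* Fix a slab $S$ of class $a$. Consider the paths from level 0 to $[\ell,p]$ that use only edges of the form (6). Let $c(\ell,p)$ be the least length of such a path, not counting its last vertex. Thus $c(0,p)=0$, and $c(\ell,p)=\infty$ if there is no such path.

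For $u\in U_a$ and $p,p+u\in Q$, redirecting the last edge or appending an edge gives, respectively,
$$c(\ell,p+u)\le c(\ell,p),\qquad c(\ell+1,p+u)\le c(\ell,p)+y([\ell,p]), \tag{7}$$
where the second inequality is for $\ell<L-1$.

For $1\le j\le\rho(S)$ define
$$\omega(p)=\omega_j(p)=\max\{\ell:c(\ell,p)<j\}\in\{0,\dots,L-1\}.$$
By (7), $\omega$ is nondecreasing in every free direction of class $a$.

Fix one vector $u_a\in U_a$. A *row* is a line of $Q$ parallel to the first unit vector $e_1$. Call $p\in Q$ *good* if:

- (G1) $p+u_a\in Q$ and $\omega(p+u_a)=\omega(p)$;
- (G2) $|\omega(p')-\omega(p)|<|p'-p|/2$ for every other point $p'$ in the row of $p$.

The *wall* $W(S,j)$ is the set of vertices $[\omega(p),p]$ with $p$ good. We establish three facts about walls.

*A vertex $z$ lies in at most $y(z)$ walls of each class.* Let $z=[\ell,p]\in W(S,j)$. We claim that
$$c(\ell,p)<j\le c(\ell,p)+y(z).$$
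The first inequality holds by definition. If $\ell=L-1$, the second holds because $j\le\rho(S)$. Otherwise (G1) gives $c(\ell+1,p+u_a)\ge j$, and the second inequality follows from (7). At most $y(z)$ integers $j$ satisfy the claim, and $z$ lies in at most one slab of each class.

*Every wall has at least $(1-\delta/2)B^d$ vertices.* Put $T=3KLB^{d-1}$. For $u\in U_a$ we have $\|u\|_1\le3K$, so at most $3KB^{d-1}$ points $p\in Q$ have $p+u\notin Q$. Hence $Q$ splits into at most $3KB^{d-1}$ progressions with step $u$, and therefore
$$\sum_{p:\ p,\,p+u\in Q}\bigl(\omega(p+u)-\omega(p)\bigr)\le3KB^{d-1}(L-1). \tag{8}$$
It follows that at most $T$ points violate (G1).

Let $\mathrm{Var}$ be the sum of $|\omega(p+e_1)-\omega(p)|$ over all $p$ with $p,p+e_1\in Q$. We claim that $\mathrm{Var}\le3T$. For $d=1$ this is immediate from (8). For $d=2$, write $U_a=\{u,u'\}$ with $u'=u+e_1$. If $p+u'\in Q$, then
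$$|\omega(p+e_1)-\omega(p)|\le\bigl(\omega(p+u')-\omega(p)\bigr)+\bigl(\omega(p+e_1+u)-\omega(p+e_1)\bigr).$$
By (8), these terms contribute at most $2T$. At most $3KB$ terms remain, each less than $L$. This proves the claim.

A point that violates (G2) lies in an interval of its row with $t\ge1$ steps, on which the variation of $\omega$ is at least $t/2$. Such an interval has at most $2t$ points. Take a minimal family of these intervals that covers all the violating points. By minimality, no point is in more than two of them. So at most $8\,\mathrm{Var}\le24T$ points violate (G2). In total, at most $25T=75KB^d/\Lambda\le\delta B^d/2$ points are not good.

*Walls of different classes share at most $B^{d-1}$ vertices.* Let the classes be $a\ne b$, and let $\omega,\tilde\omega$ define the two walls. Suppose that the walls share vertices above two points $p\ne p'$ of one row. Computing the difference of the $h$-coordinates of these vertices in two ways gives
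$$\langle\xi_a-\xi_b,p'-p\rangle=\bigl(\omega(p')-\omega(p)\bigr)-\bigl(\tilde\omega(p')-\tilde\omega(p)\bigr).$$
The left side has absolute value at least $|p'-p|$. By (G2), the right side has absolute value less than $|p'-p|$. This is a contradiction, so the walls share at most one vertex per row.

To finish, let $\mu_a(z)$ be the number of walls of class $a$ that contain $z$. These numbers are nonnegative integers, so the first fact gives
$$y(z)\ge\max_a\mu_a(z)\ge\sum_a\mu_a(z)-\sum_{a<b}\mu_a(z)\mu_b(z).$$
The number of walls is $R=\sum_S\rho(S)\le\kappa r\le\delta B$. Summing over $z$ and using the other two facts,
$$\sum_zy(z)\ge(1-\delta/2)B^dR-\tfrac12R^2B^{d-1}\ge(1-\delta)B^dR.\qquad∎$$

### 4.4 Closing the paths into cycles

*Proof of Theorem 6.* Let $\gamma=\lceil2K/\delta\rceil$. By a theorem of Erdős and Sachs [5], there is a $\kappa$-regular undirected graph $\Gamma$ of girth at least $\gamma$ with $\nu=\kappa^{O(\gamma)}$ nodes.

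Place a copy of the gadget, with unit weights, at every node $\alpha$ of $\Gamma$. Match its $\kappa$ slabs with the neighbors of $\alpha$, and let $S_{\alpha\beta}$ be the slab matched with $\beta$. For each ordered pair $(\alpha,\beta)$ of adjacent nodes, add a *terminal* $t_{\alpha\beta}$ of weight $B^d$. It has an edge from every vertex in level $L-1$ of $S_{\alpha\beta}$, and an edge to every vertex in level 0 of $S_{\beta\alpha}$. Since the gadgets are acyclic, the $\kappa\nu$ terminals meet all cycles.

*The fractional solution.* Give length $1/2L$ to each gadget vertex and length $1/\gamma$ to each terminal. The terminals of a directed cycle trace a closed walk in $\Gamma$. If there are at least $\gamma$ of them, the cycle has length at least 1.

Otherwise the edges of the closed walk form a tree, which has at least two leaves. At a leaf $\alpha$ whose neighbor in the tree is $\beta$, the cycle enters the gadget from $t_{\beta\alpha}$ and leaves it through $t_{\alpha\beta}$. It therefore contains a crossing of $S_{\alpha\beta}$, which has length at least $1/2$. The two leaves give length at least 1. Hence
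$$\tau^*\le\nu B^d\Bigl(\frac H{2L}+\frac\kappa\gamma\Bigr)\le\nu JB^d\cdot\frac{1+2\delta}2. \tag{9}$$

*The $r$-fold covers.* Let $y$ be an $r$-fold cover, and let $\alpha\beta$ be an edge of $\Gamma$. Any crossing of $S_{\alpha\beta}$ and any crossing of $S_{\beta\alpha}$ form a cycle together with $t_{\alpha\beta}$ and $t_{\beta\alpha}$. So
$$\rho(S_{\alpha\beta})+\rho(S_{\beta\alpha})+y(t_{\alpha\beta})+y(t_{\beta\alpha})\ge r .$$
Sum this over the $\kappa\nu/2$ edges of $\Gamma$ and apply Lemma 7 to each gadget. We get
$$\tau_r\ge(1-\delta)B^d\,r\,\frac{\kappa\nu}2. \tag{10}$$
Since $\kappa=KJ$, inequalities (9) and (10) bound the $r$-fold gap from below by $K(1-\delta)/(1+2\delta)\ge(1-3\delta)K$. This is the weighted graph.

Replacing each terminal by $B^d$ twins preserves (9) and (10) and gives the unweighted graph. It has $\nu B^d(H+\kappa)$ vertices. The stated bounds follow, because $r\le B$ and both $B$ and $H$ are at most $(K/\delta)^{O(1)}r$. ∎

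## 5 Denominators, supports and circular networks

**Corollary 8.** *(i) For every $\delta>0$ there is $c>0$ such that, whenever $1\le r\le c\sqrt n$, some unweighted $n$-vertex graph has $r$-fold gap at least $2-\delta$.*

*(ii) For fixed $0<\varepsilon<1/3$, large $n$ and every $1\le r\le n^{1/3-\varepsilon}$, some unweighted $n$-vertex graph has $r$-fold gap $\Omega(\varepsilon\log n/\log\log n)$.*

*Proof.* For (i), use Theorem 6 with $d=1$ and a sufficiently small error parameter. For (ii), take $d=2$ and $\delta=1/6$, and let $K$ be as large as possible subject to $Z=K^{O(K)}\le n^{3\varepsilon}$. In both cases, pad the graph with isolated vertices. ∎

The $r$-fold gap is always $O(\log n\log\log n)$ [7, 11]. So throughout the range in (ii), the worst-case gap is within a factor of $O((\log\log n)^2)$ of the worst-case integral gap. By Corollary 2, it falls to $1+o(1)$ once $r/(n^{2/3}\log^{1/3}n)\to\infty$.

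The same graphs show that the support in Theorem 5 must grow faster than linearly in $\tau^*$.

**Corollary 9.** *For every constant $\alpha\ge1$ there are unweighted graphs with arbitrarily large $\tau^*$ in which every fractional FVS of weight at most $\alpha\tau^*$ has $\Omega_\alpha(\tau^{*3/2})$ nonzero values. For $\alpha<2$ there are such graphs with the bound $\Omega_\alpha(\tau^{*2})$.*

*Proof.* Choose $\delta$ and $K$ with $(1-4\delta)K\ge\alpha$, taking $d=1$ if $\alpha<2$ and $d=2$ otherwise. Consider the unweighted graph of Theorem 6. If a fractional FVS $x$ of weight at most $\alpha\tau^*$ has $s$ nonzero values, then $\lceil rx\rceil$ is an $r$-fold cover of weight at most $\alpha r\tau^*+s$. Hence
$$s\ge\delta Kr\tau^*\ge\delta KZ^{-1/d}\,\tau^{*\,1+1/d}.$$
As $r$ grows, so does $\tau_1\ge\tau_r/r\ge r^d$. Then $\tau^*$ is also unbounded, since $\tau_1=O(\tau^*\log\tau^*\log\log\tau^*)$ in unweighted graphs [11]. ∎

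Finally, we consider the dependence on the number $k$ of source-sink pairs in a circular network. The integral gap is $O(\log^2k)$ by [7], and $O(\log k\log\log k)$ by Even, Naor, Rao and Schieber [6]. No denominator improves the latter bound by more than a factor of $O((\log\log k)^2)$.

**Corollary 10.** *For every sufficiently large $k$ and every $r\ge1$, there is a circular network with at most $k$ source-sink pairs whose $r$-fold gap is $\Omega(\log k/\log\log k)$. The implied constant is absolute, and the size of the network grows with $r$.*

*Proof.* Take the weighted graph of Theorem 6 with $d=2$ and $\delta=1/6$, and with $K$ as large as possible subject to $Z\le k$. Apply the reduction of §2 to the set of terminals. ∎
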